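\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}

\title{The exact dimension of spherical sections of quadratic mappings and its applications to joint numerical ranges and real conics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quadratic mappings whose Hessians are multiples of the identity have exceptional convexity and separation properties. We determine how much of this structure an arbitrary quadratic mapping must contain. We show that $m$ real quadratic forms on $\R^n$ with no common nontrivial zero are multiples of one positive definite form on some subspace of dimension $\lceil n/m\rceil$, and that this dimension is best possible for all $m$ and $n$. Hence the joint rank-$k$ numerical range of $m$ real symmetric matrices is nonempty as soon as $n\ge (k-1)(m+1)+1$, the number in Tverberg's theorem. This proves Weaver's quantum Tur\'an conjecture for real symmetric matrices; the general Hermitian case remains open. The proof uses a Clifford module to show that a certain joint numerical range cannot be strictly separated from the origin. It gives an algorithm and extends to forms of any degree. In particular, every real Fano complete intersection without real points contains a conic defined over $\R$.
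\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $g_i(x)=x^TA_ix-2a_i^Tx+\theta_i$, $i=1,2,\ldots,m$, where the $A_i\in\R^{n\times n}$ are symmetric, $a_i\in\R^n$ and $\theta_i\in\R$, be quadratic functions, and let $G=(g_1,\ldots,g_m)$. We call a $k$-dimensional subspace $L\subset\R^n$ \emph{spherical} for $G$ if it is the range of a matrix $X\in\R^{n\times k}$ such that
\begin{equation}\label{sph}
X^TA_iX=c_iI_k,\qquad i=1,2,\ldots,m,
\end{equation}
for some real numbers $c_i$. Our aim is to find the largest $k$ for which such a subspace must exist.

The question comes from the smallest enclosing ball (SEB) problem for an intersection of balls. For general quadratic functions, the classical convexity theorems for the joint numerical range $G(\R^n)$ stop at two or three functions \cite{Dines,Brickman,Polyak,PT}. Functions that define balls behave much better. Beck \cite{Beck07,Beck09} proved convexity for a number of such functions that grows with the dimension, and reduced the SEB problem for at most $n$ balls to a convex quadratic program. Nguyen and Nguyen \cite{NN} characterized convexity in this class by a rank condition, and showed that the range can still be separated from an orthant in a borderline nonconvex case. Now, if \eqref{sph} holds, then
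\begin{equation}\label{slice}
g_i(x+Xy)=c_i\,y^Ty-2(a_i-A_ix)^TXy+g_i(x),\qquad x\in\R^n,\ y\in\R^k.
\end{equation}
So ellipsoids $\{g_i\le0\}$ become balls on every translate of $L$, and the results just quoted apply there. How large can these translates be?

The same question has been studied in matrix analysis. For $\F=\R$ or $\C$, the joint rank-$k$ numerical range of Hermitian matrices $A_1,\ldots,A_m\in\F^{n\times n}$ is
$$\Lambda_k^{\F}=\{c\in\R^m:\ X^*X=I_k,\ X^*A_iX=c_iI_k\ \forall i,\ \text{for some } X\in\F^{n\times k}\}.$$
Its nonemptiness is the condition for a $k$-dimensional quantum error correcting code to exist. Knill, Laflamme and Viola \cite{KLV} proved that it is nonempty for large $n$. In the form given by Li and Poon \cite[Proposition 2.4]{LP}, their condition is $n\ge(k-1)(m+1)^2$ for $k\ge2$. For diagonal matrices, Tverberg's theorem \cite{Tverberg} shows that
\begin{equation}\label{tv}
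n\ge (k-1)(m+1)+1
\end{equation}
is enough. Weaver \cite{Weaver} conjectured, in the language of lower quantum Tur\'an numbers, that \eqref{tv} is enough for all Hermitian matrices. The case $m=1$ is elementary, and Li, Poon and Sze \cite{LPS} had settled $m=2$. Liu \cite{Liu} recently proved the case $k=2$. Over $\R$, Dol'nikov and Karasev \cite{DK} treated continuous fields of quadratic forms on Grassmannians by topological methods, for $k$ twice a prime power and in general without an explicit bound on $n$. As they recall, the topological statement fails on the oriented Grassmannian for odd $k\ge3$.

Condition \eqref{sph} also has a meaning in real algebraic geometry. It says that $X$ maps the complex quadric $y^Ty=0$, which has no real point in projective space, into the intersection of the quadrics $x^TA_ix=0$. For $k=3$ this quadric is a conic. Koll\'ar asked whether a rationally connected real variety without real points must contain a geometrically rational curve \cite{AK}. For quartic threefolds, Benoist and Wittenberg \cite{BW} found curves of even geometric genus, with no uniform bound on their degree. The existence of rational curves on Fano complete intersections now follows from the work of Beraldo \cite{Beraldo} and Wu \cite{Wu} on Lang's conjecture, by which the function field of the conic $y^Ty=0$ is a $C_1$ field. That property by itself does not control the degree of the curve.

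We prove that \eqref{sph} has a solution $X\ne0$ whenever
$$n>(k-1)m,$$
and that this condition cannot be weakened for any $k\ge2$ and $m$; see Theorem \ref{thm:main} and Example \ref{ex:sharp}. Weaver's conjecture for real symmetric matrices follows for all $k$ and $m$. The argument has two parts. The first is a second-order criterion for a homogeneous mapping to have a nontrivial zero. Arguments of this type are used in \cite{Liu,Beraldo}, and we claim no novelty for the criterion. The second part, Lemma \ref{lem:key}, is the new step. It builds the required variations from a Clifford module, at a cost of exactly $k-1$ dimensions for each form. The same construction works for forms of any degree, see Theorem \ref{thm:high}, and shows that the rational curves above can be taken to be conics.

\section{On the zeros of a homogeneous mapping}\label{sec:zeros}

This section relates the zeros of a mapping to the joint numerical range of its Hessians. Let $V\ne\{0\}$ be a finite-dimensional Euclidean space and let $\Phi:V\to\R^p$ be a mapping whose components are homogeneous polynomials of positive, possibly different, degrees. We write $\Phi'(x)w$ and $\Phi''(x)[w]$ for the first and second derivatives of $t\mapsto\Phi(x+tw)$ at $t=0$.

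\begin{defi}\label{def:bal}
The mapping $\Phi$ is \emph{balanced} if for every $x\in V$ there are finitely many vectors $w_1,\ldots,w_M\in V$, not all zero, such that
$$\Phi'(x)w_l=0,\quad l=1,\ldots,M,\qquad\text{and}\qquad \sum_{l=1}^M\Phi''(x)[w_l]=0.$$
\end{defi}

In other words, for every $x$ the joint numerical range
$$\{\Phi''(x)[w]:\ \Phi'(x)w=0,\ \|w\|=1\}$$
has the origin in its convex hull, so that no hyperplane separates it strictly from the origin.

\begin{thm}\label{thm:zero}
If $\Phi$ is balanced, then $\Phi(x)=0$ for some $x\ne0$.
\end{thm}

\begin{proof}
Let $x$ minimize $\|\Phi\|^2$ on the unit sphere, and suppose that $\mu=\|\Phi(x)\|^2>0$. Since every component of $\Phi$ is homogeneous of degree at least one,
\begin{equation}\label{growth}
\|\Phi(z)\|^2\ge\|z\|^2\,\big\|\Phi(z/\|z\|)\big\|^2\ge\mu\|z\|^2\qquad\text{whenever }\|z\|\ge1.
\end{equation}
We claim that
\begin{equation}\label{sep}
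\Phi(x)^T\Phi''(x)[w]\ge\mu\|w\|^2\qquad\text{whenever }\Phi'(x)w=0.
\end{equation}
Neither side changes when $w$ is replaced by $-w$, so we may assume that $\langle x,w\rangle\ge0$. Then $\|x+tw\|^2\ge1+t^2\|w\|^2$ for $t\ge0$. Taylor's formula gives $\Phi(x+tw)=\Phi(x)+\frac{t^2}{2}\Phi''(x)[w]+O(t^3)$, and so \eqref{growth} yields
$$\mu+t^2\,\Phi(x)^T\Phi''(x)[w]+O(t^3)\ge\mu(1+t^2\|w\|^2).$$
Subtracting $\mu$, dividing by $t^2$ and letting $t\to0^+$ proves \eqref{sep}.

Now add the inequalities \eqref{sep} for the vectors $w_1,\ldots,w_M$ of Definition \ref{def:bal}. We obtain $0\ge\mu\sum_l\|w_l\|^2>0$, a contradiction.
\end{proof}

\begin{exam}\label{ex:two}\rm
Let $n>m$ and consider $\Phi(z)=(z^TA_1z,\ldots,z^TA_mz)$ as a mapping from $\C^n$ to $\C^m$. At every point its derivative vanishes on some complex line $\C w$, and the vectors $w$ and $\sqrt{-1}\,w$ have opposite second derivatives. So $\Phi$ is balanced. The real and imaginary parts of a nontrivial zero are the columns of a solution of \eqref{sph} with $k=2$. The next section finds a substitute for this pair of vectors for every $k$.
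\end{exam}

For quadratic mappings, a zero can be approached by an iteration whose analysis is that of the perceptron algorithm \cite{Novikoff}.

\begin{lem}\label{lem:alg}
Let $\Phi$ be balanced, with all components of degree two, and let $\|\Phi(v)\|\le\beta$ for all unit vectors $v$. Put $x_0=0$ and $x_{j+1}=x_j+v_j$, where $v_j$ minimizes $\Phi(x_j)^T\Phi(v)$ over the unit vectors $v\in\ker\Phi'(x_j)$ and its sign is chosen so that $\langle x_j,v_j\rangle\ge0$. Then, for every $N\ge1$,
$$\big\|\Phi(x_N/\|x_N\|)\big\|\le\beta/\sqrt N .$$
\end{lem}

\begin{proof}
Here $\Phi''(x)[w]=2\Phi(w)$. By Definition \ref{def:bal}, the kernel of $\Phi'(x_j)$ is nonzero and the minimum in question is nonpositive. Since $\Phi(x_{j+1})=\Phi(x_j)+\Phi(v_j)$, we get
$$\|\Phi(x_{j+1})\|^2\le\|\Phi(x_j)\|^2+\beta^2,\qquad \|x_{j+1}\|^2\ge\|x_j\|^2+1.$$
Hence $\|\Phi(x_N)\|\le\beta\sqrt N$ and $\|x_N\|^2\ge N$.
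\end{proof}

\section{Spherical property of $G$}\label{sec:sph}

To apply Theorem \ref{thm:zero}, we write \eqref{sph} as a homogeneous system. Let $V=\R^{n\times k}$ with the Frobenius norm, let $\pi(S)=S-\frac1k\tr(S)I_k$, and put
\begin{equation}\label{Phi}
\Phi(X)=\big(\pi(X^TA_1X),\ldots,\pi(X^TA_mX)\big).
\end{equation}
The zeros of $\Phi$ are exactly the solutions of \eqref{sph}. We shall show that $\Phi$ is balanced when $n>(k-1)m$. We first recall the standard square root of $y^Ty$ given by a Clifford module; see \cite{BEH} for its role in the theory of quadrics.

\begin{lem}\label{lem:cliff}
Let $M=2^k$. There are symmetric matrices $E_1,\ldots,E_k\in\R^{M\times M}$ such that $E(y)=y_1E_1+\cdots+y_kE_k$ satisfies
\begin{equation}\label{cliff}
E(y)^2=(y^Ty)\,I_M,\qquad y\in\R^k.
\end{equation}
\end{lem}

\begin{proof}
The symmetric matrices
$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad T=\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
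satisfy $S^2=T^2=I_2$ and $ST=-TS$. Let $E_s=S^{\otimes(s-1)}\otimes T\otimes I_2^{\otimes(k-s)}$. Then $E_s^2=I_M$, and $E_sE_t=-E_tE_s$ for $s\ne t$.
\end{proof}

The order $M$ is large, but it multiplies both the number of unknowns and the number of equations in the next proof, and so it does not affect the bound.

\begin{lem}\label{lem:key}
Let $n>(k-1)m$ and $X\in\R^{n\times k}$. There are $W_1,\ldots,W_M\in\R^{n\times k}$, not all zero, such that for every $i=1,\ldots,m$:
\begin{itemize}
\item[(i)] each matrix $X^TA_iW_l+W_l^TA_iX$, $l=1,\ldots,M$, is a multiple of $I_k$;
\item[(ii)] the matrix $\sum_{l=1}^MW_l^TA_iW_l$ is a multiple of $I_k$.
\end{itemize}
\end{lem}

\begin{proof}
Let $x_1,\ldots,x_k$ be the columns of $X$. Consider the following homogeneous linear system for a matrix $Z\in\R^{n\times M}$:
\begin{equation}\label{lin}
E_1Z^TA_ix_1=E_2Z^TA_ix_2=\cdots=E_kZ^TA_ix_k,\qquad i=1,\ldots,m.
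\end{equation}
Each term is a vector in $\R^M$, so \eqref{lin} consists of $(k-1)mM$ scalar equations in $nM$ unknowns. As $n>(k-1)m$, it has a solution $Z\ne0$. Let $\eta_i\in\R^M$ be the common value of the terms in the $i$th line of \eqref{lin}. Since $E_s^2=I_M$, we have $Z^TA_ix_s=E_s\eta_i$ for every $s$, that is,
\begin{equation}\label{factor}
Z^TA_iXy=E(y)\eta_i,\qquad y\in\R^k.
\end{equation}

Let $e_1,\ldots,e_M$ be the standard basis of $\R^M$, and define $W_l\in\R^{n\times k}$ by
\begin{equation}\label{W}
W_l\,y=ZE(y)e_l,\qquad y\in\R^k.
\end{equation}
The first columns of $W_1,\ldots,W_M$ are the columns of $ZE_1\ne0$, so the $W_l$ are not all zero.

(i) By the symmetry of $E(y)$, together with \eqref{factor} and \eqref{cliff},
$$(W_ly)^TA_iXy=e_l^TE(y)Z^TA_iXy=e_l^TE(y)^2\eta_i=(e_l^T\eta_i)\,y^Ty.$$
A symmetric matrix is determined by its quadratic form. Therefore $X^TA_iW_l+W_l^TA_iX=2(e_l^T\eta_i)I_k$.

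(ii) By cyclicity of the trace and \eqref{cliff},
$$\sum_{l=1}^M(W_ly)^TA_iW_ly=\tr\big(E(y)Z^TA_iZE(y)\big)=\tr(Z^TA_iZ)\,y^Ty.$$
Therefore $\sum_lW_l^TA_iW_l=\tr(Z^TA_iZ)I_k$.
\end{proof}

We can now prove our main theorem.

\begin{thm}\label{thm:main}
Let $A_1,\ldots,A_m\in\R^{n\times n}$ be symmetric.
\begin{itemize}
\item[(i)] If $n>(k-1)m$, there is a nonzero $X\in\R^{n\times k}$ such that every $X^TA_iX$ is a multiple of $I_k$.
\item[(ii)] If the forms $x^TA_ix$ have no common zero in $\R^n\setminus\{0\}$, in particular if some linear combination of the $A_i$ is positive definite, then $G$ has a spherical subspace of dimension $\lceil n/m\rceil$.
\end{itemize}
\end{thm}

\begin{proof}
(i) For the mapping \eqref{Phi} we have
$$\Phi'(X)W=\big(\pi(X^TA_iW+W^TA_iX)\big)_{i=1}^m,\qquad \Phi''(X)[W]=2\big(\pi(W^TA_iW)\big)_{i=1}^m.$$
The linear map $\pi$ vanishes on multiples of $I_k$. So Lemma \ref{lem:key} says that $\Phi$ is balanced, and Theorem \ref{thm:zero} gives a zero $X\ne0$.

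(ii) The number $k=\lceil n/m\rceil$ satisfies $n>(k-1)m$. Take $X$ from (i), with $X^TA_iX=c_iI_k$. If all $c_i$ were zero, a nonzero column of $X$ would be a common zero of the forms. Hence some $X^TA_iX$ is nonsingular, and $X$ has rank $k$.
\end{proof}

\begin{exam}\label{ex:sharp}\rm
Both parts of Theorem \ref{thm:main} are sharp. Divide the $n$ coordinates into $m$ groups of size at most $\lceil n/m\rceil$, and let $P_1,\ldots,P_m$ be the corresponding orthogonal projections. Their sum is $I_n$. Suppose that $n\le(k-1)m$, or equivalently $k>\lceil n/m\rceil$, and that $X^TP_iX=c_iI_k$ for all $i$. Each $P_i$ has rank less than $k$, so every $c_i$ is zero. Then $X^TX=\sum_iX^TP_iX=0$, and $X=0$. The same holds for the positive definite matrices $I_n+P_i$, which have the same linear span as the $P_i$.
\end{exam}

The matrices $E_s$ are needed only in the proof. Indeed, Lemma \ref{lem:alg} applies to \eqref{Phi} with $\beta^2=\sum_i\|A_i\|_2^2$. If $n>(k-1)m$, any number $N\ge\max\{1,\beta^2/\varepsilon^2\}$ of steps produces $X$ and $c_1,\ldots,c_m$ with
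$$\|X\|_F=1,\qquad \sum_{i=1}^m\|X^TA_iX-c_iI_k\|_F^2\le\varepsilon^2.$$
Each step computes one null space in $\R^{nk}$ and one eigenvector of a symmetric matrix of order at most $nk$.

Homogenization turns Theorem \ref{thm:main} into a solvability theorem for the quadratic matrix functions studied in \cite{Beck09}.

\begin{cor}[An alternative for quadratic matrix equations]\label{cor:alt}
Let $n\ge(k-1)m$, let $A_i\in\R^{n\times n}$ and $C_i\in\R^{k\times k}$ be symmetric, and let $B_i\in\R^{n\times k}$. At least one of the following holds.
\begin{itemize}
\item[(i)] There is a nonzero $X\in\R^{n\times k}$ such that every $X^TA_iX$ is a multiple of $I_k$.
\item[(ii)] There is $X\in\R^{n\times k}$ such that every $X^TA_iX+B_i^TX+X^TB_i+C_i$ is a multiple of $I_k$.
\end{itemize}
\end{cor}

\begin{proof}
Since $n+k>(k-1)(m+1)$, Theorem \ref{thm:main}(i) applies to the $m+1$ matrices
$$\begin{pmatrix}0&0\\0&I_k\end{pmatrix},\qquad \begin{pmatrix}A_i&B_i\\B_i^T&C_i\end{pmatrix},\quad i=1,\ldots,m.$$
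It gives a nonzero solution with upper block $X\in\R^{n\times k}$ and lower block $Y\in\R^{k\times k}$, and $Y^TY=c_0I_k$. If $c_0=0$, then $Y=0$ and (i) holds. Otherwise $Y^{-1}$ is a multiple of an orthogonal matrix, so multiplying the solution on the right by $Y^{-1}$ gives another solution. Its blocks are $XY^{-1}$ and $I_k$, and (ii) holds.
\end{proof}

\section{Applications to joint numerical ranges and real conics}\label{sec:app}

We begin with the joint rank-$k$ numerical range.

\begin{cor}[Weaver's conjecture for real symmetric matrices]\label{cor:weaver}
For positive integers $n,m,k$, the following are equivalent.
\begin{itemize}
\item[(i)] $n\ge(k-1)(m+1)+1$.
\item[(ii)] $\Lambda_k^{\R}\ne\emptyset$ for all real symmetric $A_1,\ldots,A_m\in\R^{n\times n}$.
\item[(iii)] $\Lambda_k^{\C}\ne\emptyset$ for all real symmetric $A_1,\ldots,A_m\in\R^{n\times n}$.
\end{itemize}
\end{cor}

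\begin{proof}
Assume (i) and apply Theorem \ref{thm:main}(i) to $I_n,A_1,\ldots,A_m$. The solution $X\ne0$ satisfies $X^TX=c_0I_k$ with $c_0>0$, and $X/\sqrt{c_0}$ proves (ii). Clearly (ii) implies (iii).

If (i) fails, choose coordinate projections $P_0,P_1,\ldots,P_m$ of rank at most $k-1$ with sum $I_n$, and let $A_i=P_i$ for $i\ge1$. Suppose that $X\in\C^{n\times k}$ satisfies $X^*X=I_k$ and that $X^*P_iX$ is scalar for $i\ge1$. Then $X^*P_0X$ is scalar too. All these matrices have rank less than $k$, so they vanish, although their sum is $I_k$. Thus (iii) fails.
\end{proof}

In the terminology of \cite{Weaver}, every $d$-dimensional operator system in $M_n(\C)$ that is spanned by real symmetric matrices has a quantum anticlique of rank $\lceil n/d\rceil$. The corollary does not contain Tverberg's theorem, since for diagonal matrices the columns of $X$ need not have disjoint supports. It shows that Tverberg's number stays the same when commutativity is dropped.

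We next return to the setting of the SEB problem. The case $m=1$, $n=3$ of the following statement is the classical existence of circular sections of an ellipsoid.

\begin{cor}\label{cor:ell}
For any $m$ ellipsoids in $\R^n$ there is a subspace $L$ of dimension $\lceil n/(m+1)\rceil$ such that every translate of $L$ meets each ellipsoid in a Euclidean ball, a point or the empty set. No larger dimension has this property for all choices of $m$ ellipsoids.
\end{cor}

\begin{proof}
Write the ellipsoids as $\{g_i\le0\}$ with $A_i\succ0$. Corollary \ref{cor:weaver} gives a solution $X$ of \eqref{sph} with $\lceil n/(m+1)\rceil$ orthonormal columns, and all $c_i$ are positive. The first assertion follows from \eqref{slice}.

For the second, take coordinate projections $P_0,\ldots,P_m$ of rank at most $\lceil n/(m+1)\rceil$ with sum $I_n$, and the ellipsoids $x^T(I_n+P_i)x\le1$, $i=1,\ldots,m$. If their sections by a subspace $L\ne\{0\}$ are balls, then all of $P_0,\ldots,P_m$ compress to scalar matrices on $L$. One of these compressions is nonzero, so $\dim L\le\lceil n/(m+1)\rceil$.
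\end{proof}

If $n\ge m^2$, then $\dim L\ge m$. The intersection of $m$ arbitrary ellipsoids is then divided into parallel slices, each of which is an intersection of $m$ balls in dimension at least $m$. By \cite{Beck09,NN}, the SEB problem for every slice with nonempty interior in its translate of $L$ is a convex quadratic program over the unit simplex.

Finally we consider forms of arbitrary degree. For a quadratic form, \eqref{sph} says that its pullback by $X$ is divisible by $y^Ty$. This condition makes sense in every degree.

\begin{thm}\label{thm:high}
Let $f_1,\ldots,f_m$ be real forms of positive degrees $d_1,\ldots,d_m$ in $n$ variables, let $k\ge2$, and suppose that
\begin{equation}\label{high}
n>\sum_{i=1}^m\binom{k+d_i-3}{d_i-1}.
\end{equation}
Then there is a nonzero $X\in\R^{n\times k}$ such that every polynomial $f_i(Xy)$ is divisible by $y^Ty$. If the $f_i$ have no common zero in $\R^n\setminus\{0\}$, then $X$ has rank $k$.
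\end{thm}

\begin{proof}
Let $q=y^Ty$, and let $\mathcal F_d$ be the space of real forms of degree $d$ in $y\in\R^k$, with $\mathcal F_d=\{0\}$ for $d<0$. Let $\Phi_i(X)$ be the class of $f_i(Xy)$ in $\mathcal F_{d_i}/q\mathcal F_{d_i-2}$. In any basis of this quotient, the coordinates of $\Phi_i(X)$ are forms of degree $d_i$ in the entries of $X$. By Theorem \ref{thm:zero}, the first assertion follows if $\Phi=(\Phi_1,\ldots,\Phi_m)$ is balanced.

Fix $X$. By \eqref{cliff}, the linear map $\eta(y)\mapsto E(y)\eta(y)$ from $\mathcal F_{d-2}^M$ to $\mathcal F_{d-1}^M$ is injective. Its image therefore has codimension
$$M(\dim\mathcal F_{d-1}-\dim\mathcal F_{d-2})=M\binom{k+d-3}{d-1}.$$
The vector $Z^T\nabla f_i(Xy)\in\mathcal F_{d_i-1}^M$ depends linearly on $Z\in\R^{n\times M}$. So, by \eqref{high}, there are $Z\ne0$ and $\eta_i\in\mathcal F_{d_i-2}^M$ such that
$$Z^T\nabla f_i(Xy)=E(y)\eta_i(y),\qquad i=1,\ldots,m.$$
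Define $W_1,\ldots,W_M$ by \eqref{W}. As before, they are not all zero. The derivative $\Phi_i'(X)W_l$ is the class of
$$(W_ly)^T\nabla f_i(Xy)=e_l^TE(y)^2\eta_i(y)=q\,e_l^T\eta_i(y),$$
and $\sum_l\Phi_i''(X)[W_l]$ is the class of
$$\tr\big(E(y)Z^T\nabla^2f_i(Xy)ZE(y)\big)=q\,\tr\big(Z^T\nabla^2f_i(Xy)Z\big).$$
Both classes vanish, so $\Phi$ is balanced.

Now let $X\ne0$ satisfy $f_i(Xy)=q(y)h_i(y)$ for all $i$, and suppose that $Xu=0$ for some $u\in\R^k\setminus\{0\}$. For fixed $y$ we have
$$f_i(Xy)=q(y+tu)\,h_i(y+tu),\qquad t\in\R.$$
The left side does not depend on $t$, while $q(y+tu)$ has degree two in $t$. Both sides must therefore vanish. Thus all $f_i$ vanish on the range of $X$, and they have a common nontrivial real zero.
\end{proof}

For $d_i=2$ the binomial coefficient in \eqref{high} is $k-1$, and we recover Theorem \ref{thm:main}. For $k=3$ it is $d_i$, and \eqref{high} becomes the condition for a smooth complete intersection to be Fano.

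\begin{cor}\label{cor:conic}
Let $Y\subset\mathbb P^{n-1}$ be defined by real forms of positive degrees $d_1,\ldots,d_m$ with $d_1+\cdots+d_m<n$. If $Y$ has no real point, then $Y$ contains a smooth plane conic defined over $\R$.
\end{cor}

\begin{proof}
Theorem \ref{thm:high} with $k=3$ gives a real linear embedding $\mathbb P^2\to\mathbb P^{n-1}$ under which all the forms vanish on the conic $y_1^2+y_2^2+y_3^2=0$.
\end{proof}

No smoothness or transversality is assumed here. The degree two is the least possible, because a real curve of odd degree has a real point. The inequality cannot be replaced by $d_1+\cdots+d_m\le n$, as Example \ref{ex:sharp} with $k=3$ and $n=2m$ shows. In particular, every real quartic threefold without real points contains a conic defined over $\R$. Equivalently, every positive definite quartic form in five variables is a product of two positive definite quadratic forms on some three-dimensional subspace. For fixed $n$, $k$ and degrees, Theorem \ref{thm:high} and Corollary \ref{cor:conic} are first-order statements, so by the Tarski--Seidenberg principle they hold over every real closed field.

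\section{Conclusion and remarks}

A quadratic mapping $G:\R^n\to\R^m$ whose quadratic parts have no common nontrivial zero has a spherical subspace of dimension $\lceil n/m\rceil$, and no larger dimension can be guaranteed. The mappings of the SEB problem thus occur as large sections of general ones. The threshold for the joint rank-$k$ numerical range of real symmetric matrices to be nonempty is exactly Tverberg's number, and the same construction finds conics on real Fano complete intersections without real points.

We have not proved Weaver's conjecture for complex Hermitian matrices. The direct analogue of Lemma \ref{lem:key} would use a square matrix $E(y)$, complex linear in $y\in\C^k$, with $E(y)^*E(y)=(y^*y)I$. No such matrix exists for $k\ge2$, because $\det E(y)$ has a nontrivial complex zero. Liu's proof for $k=2$ \cite{Liu} uses variations built from the Pauli matrices instead. Two questions are therefore left. Is \eqref{tv} sufficient for all complex Hermitian matrices? And is the bound \eqref{high} best possible for a single form of even degree at least four?

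\end{document}
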